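# Identifiability Theory for Row and Column Spectra of Separable Sample Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single $p\times n$ Gaussian matrix $Y=A^{1/2}XB^{1/2}$ is observed, both covariance factors are unknown, and $p/n\to c<1$. This paper determines what can be learned about the spectra of $A$ and $B$. We prove that the limiting spectral distribution of $n^{-1}YY^\top$ is a complete invariant. Under a mild regularity condition, two pairs of spectra can be told apart consistently and locally uniformly, by any procedure based on the whole matrix, if and only if they lead to different limits. When the limits agree, the two models are contiguous under suitable priors. Under a further univalence condition, no test does better than guessing. We also prove a unique factorization theorem: for $0<c<1$, two finitely supported spectra are determined up to scale by the limit. Hence both can be estimated at a polynomial rate from finitely many linear spectral statistics. In contrast, once the column spectrum may be continuous, a single limit can be compatible with every row spectrum supported in a fixed interval.

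**Keywords:** random matrix theory, separable covariance, identifiability, contiguity, Dyson Brownian motion.

## 1 Introduction

A basic use of random matrix theory in statistics is to infer population eigenvalues from sample eigenvalues. For a symmetric matrix $M$ of size $p\times p$ with eigenvalues $\lambda_1,\dots,\lambda_p$, the empirical spectral distribution (ESD) is
$$F_M=\frac1p\sum_{j=1}^p\delta_{\lambda_j},$$
and the integrals $\int f\,dF_M$ are its linear spectral statistics (LSS). For independent observations, the limiting spectral distribution (LSD) of the sample covariance matrix determines the population spectrum, which can therefore be estimated consistently. See El Karoui (2008) and Kong & Valiant (2017).

Spatial-temporal and matrix-variate data are correlated in both directions. The standard model for them is
$$Y=A^{1/2}XB^{1/2},\qquad S=\frac1nYY^\top,\tag{1.1}$$
where $X$ has independent standardized entries. The passage from $(A,B)$ to $S$ is well understood. The LSD is studied in Zhang (2007), Couillet & Hachem (2014) and, for $p/n\to0$, Wang & Paul (2014). Yang (2019) treats the largest eigenvalues. Central limit theorems (CLTs) for LSS are proved in Bai et al. (2019), Yu, Xie & Zhou (2021) and Ren et al. (2026).

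Applications need the reverse passage. For instance, the test of $A=I$ in Yu, Xie & Zhou (2021) takes the spectrum of $B$ as an input, and those authors suggest modelling it by finitely many atoms. The two factors are known to interfere. Efron (2009) describes how correlation in one direction leaks into the other. Hoff (2016) shows that there are no useful invariant tests of row covariance when the column covariance is arbitrary. Hounyo et al. (2026) quantify the effect of serial correlation on a Lagrange multiplier test. Under sparsity assumptions, Zhou (2014) estimates both factors from one matrix and Chen & Liu (2018) test for independence. To our knowledge, it has remained open which features of the two spectra one matrix determines when the eigenvectors are unrestricted.

The LSD supplies one equation for two unknown distributions. However, the data contain much more than the LSD, and the covariance in the CLT is not a function of the LSD. Thus an impossibility result has to compare the full joint laws of the eigenvalues. Such comparisons are known for spiked alternatives, see Onatski et al. (2013). Here the two models may differ by a constant amount in a positive fraction of their eigenvalues.

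This paper makes three contributions. First, we prove that the LSD exhausts what can be learned consistently about the two spectra (Theorem 2.5). This is the main result, and it reduces the statistical question to an identity between analytic functions. Second, we solve that identity for discrete spectra. The factorization is unique, and both spectra can be estimated from one matrix (Theorems 2.4 and 3.1). Third, we show that without discreteness an infinite-dimensional family of models can be indistinguishable from a model with independent rows (Theorem 3.3).

The rest of the paper is arranged as follows. Section 2 states the main results, first for discrete spectra and then in general. Section 3 gives applications and Section 4 discusses what is left open. All proofs are in Sections A to E.

We write $\|\cdot\|$ for the spectral norm, $W_1$ for the Wasserstein distance, $d_{TV}$ for the total variation distance, $\mathbb C^\pm$ for the open half-planes and $\hat{\mathbb C}$ for the Riemann sphere. For a signed measure $\sigma$ on $\mathbb R$, let $\langle f,\sigma\rangle=\int f\,d\sigma$ and $\|\sigma\|_{-m}=\sup\{|\langle f,\sigma\rangle|:\|f\|_{C^m}\le1\}$. The positive constants $C$ and $\kappa$ may change from line to line.

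## 2 Main results

### 2.1 Model setup

**Condition 2.1.** In (1.1),

1. $X$ is $p\times n$ with independent $\mathcal N(0,1)$ entries;
2. $p/n\to c\in[0,1)$ as $p\to\infty$;
3. $A$ and $B$ are positive definite.

The case $c>1$ follows by transposing $Y$.

A *spectral pair* $\pi=(F,H)$ consists of two probability distributions with compact supports in $(0,\infty)$. For $0<\epsilon<1$, let $\mathcal U_p(\pi,\epsilon)$ be the set of $(A,B)$ such that
$$W_1(F_A,F)\le\epsilon,\qquad (1-\epsilon)\min\operatorname{supp}F\le A\le(1+\epsilon)\max\operatorname{supp}F,$$
and the same relations hold between $B$ and $H$. The minimax error for separating two pairs is
$$\mathcal R_p(\epsilon)=\inf_\varphi\Big\{\sup_{\mathcal U_p(\pi_1,\epsilon)}\mathbb E\varphi(Y)+\sup_{\mathcal U_p(\pi_2,\epsilon)}\mathbb E[1-\varphi(Y)]\Big\},$$
where $\varphi$ ranges over all measurable functions of $Y$ with values in $[0,1]$. Guessing gives error $1$.

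### 2.2 Preliminary results

The next lemma restates the known LSD in the variable $\zeta=\sqrt z$.

**Lemma 2.2** (Zhang (2007), Couillet & Hachem (2014)). *Let $c>0$ and $(F_A,F_B)\to\pi=(F,H)$. For $\zeta\in\mathbb C^+$, the system*
$$\alpha=c\int\frac{a\,dF(a)}{\zeta-a\beta},\qquad \beta=\int\frac{b\,dH(b)}{\zeta-b\alpha}\tag{2.1}$$
*has a unique solution in $(\mathbb C^-)^2$. The ESD $F_S$ converges weakly in probability to the distribution $\mu_\pi$ given by*
$$G(\zeta):=\int\frac{\zeta\,d\mu_\pi(x)}{\zeta^2-x}=\int\frac{dF(a)}{\zeta-a\beta}.\tag{2.2}$$

When $c=0$ and the factors are bounded, $\|S-n^{-1}\operatorname{tr}(B)A\|\to0$ in probability. In that case $\mu_\pi$ denotes the dilation of $F$ by the mean of $H$. Since $c<1$, the support of $\mu_\pi$ is always a compact subset of $(0,\infty)$.

For a distribution $F$, define
$$\psi_F(z)=\int\frac{x\,dF(x)}{z-x},\qquad \theta_F(w)=\frac{w}{1+w}\,\psi_F^{-1}(w),$$
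where the inverse is taken near $w=0$, $z=\infty$. The function $\theta_F$ is the reciprocal of Voiculescu's S-transform and determines $F$. By (2.1) and (2.2),
$$\psi_{\mu_\pi}(\zeta^2)=\psi_F(\zeta/\beta)=c^{-1}\psi_H(\zeta/\alpha)=\alpha\beta/c.$$
Therefore
$$\theta_{\mu_\pi}(w)=(1+cw)\,\theta_F(w)\,\theta_H(cw).\tag{2.3}$$

We call a distribution $F$ *thick* if $\int(x-u)^{-2}dF(x)=\infty$ for every $u\in\operatorname{supp}F$. Finitely supported distributions and Marchenko–Pastur laws are thick. So are the limiting spectra of Toeplitz matrices with Lipschitz symbols.

**Lemma 2.3.** *If $F$ and $H$ are thick, then so is $\mu_\pi$.*

### 2.3 Special case with discrete spectra

The law of $Y$ does not change under $(A,B)\mapsto(\lambda A,\lambda^{-1}B)$. For discrete spectra this is the only ambiguity in (2.3).

**Theorem 2.4** (Unique factorization). *Let $0<c<1$, and let $\pi_1=(F_1,H_1)$ and $\pi_2=(F_2,H_2)$ consist of finitely supported distributions. If $\mu_{\pi_1}=\mu_{\pi_2}$, then for some $\lambda>0$, $F_1$ is the dilation of $F_2$ by $\lambda$ and $H_1$ is the dilation of $H_2$ by $1/\lambda$.*

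The numbers of atoms are arbitrary and no genericity is assumed. The statement fails at $c=1$, where (2.3) is symmetric in $F$ and $H$.

### 2.4 For general spectra

**Theorem 2.5** (The LSD is a complete invariant). *Suppose that Condition 2.1 holds, and let $\pi_1,\pi_2$ be spectral pairs.*

1. *If $\mu_{\pi_1}\ne\mu_{\pi_2}$, then $\mathcal R_p(\epsilon)\to0$ for all sufficiently small $\epsilon$.*
2. *Suppose that $c>0$ and $\mu_{\pi_1}=\mu_{\pi_2}=\mu$ is thick. For every $\epsilon$ there are priors on $\mathcal U_p(\pi_1,\epsilon)$ and $\mathcal U_p(\pi_2,\epsilon)$ under which the two laws of $Y$ are mutually contiguous. In particular, $\liminf_p\mathcal R_p(\epsilon)>0$.*
3. *Suppose in addition that $\operatorname{supp}\mu$ is an interval and $\psi_\mu$ is one-to-one on $\hat{\mathbb C}\setminus\operatorname{supp}\mu$. Then the priors can be chosen so that the total variation distance between the two laws tends to zero, and hence $\mathcal R_p(\epsilon)\to1$. If $c=0$, this conclusion holds whenever $\mu_{\pi_1}=\mu_{\pi_2}$.*

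By Lemma 2.3, part 2 applies as soon as one of the two pairs is thick. The support of $\mu$ may have any number of components, and its density may have cusps.

## 3 Applications to estimation and testing

### 3.1 Estimating two discrete spectra

Let $\Pi_{q,K}$ be the set of pairs whose components have at most $q$ atoms each, all in $[1/K,K]$, with the normalization $\int b\,dH(b)=1$. Write $m_j(c,\pi)$ for the $j$-th moment of $\mu_\pi$. Let $(\hat F,\hat H)$ minimize
$$\sum_{j=1}^J\big(p^{-1}\operatorname{tr}S^j-m_j(p/n,\pi)\big)^2\qquad\text{over }\pi\in\Pi_{q,K}.$$

**Theorem 3.1.** *Under Condition 2.1 with $c>0$, there are $J=J(q)$ and $\gamma>0$ such that*
$$W_1(\hat F,F_A)+W_1(\hat H,F_B)=O_{\mathbb P}(p^{-\gamma}),$$
*uniformly over all $(A,B)$ with $(F_A,F_B)\in\Pi_{q,K}$.*

### 3.2 Estimating functionals

Let $\Theta$ be a real functional of spectral pairs. We assume that it is $W_1$-continuous on the pairs supported in any fixed compact subset of $(0,\infty)$. An example is the relative effective sample size $(\int b\,dH)^2/\int b^2dH$.

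**Corollary 3.2.** *In the setting of Theorem 2.5(2), let $r<|\Theta(\pi_1)-\Theta(\pi_2)|/2$. For every estimator $\hat\Theta$ and every $\epsilon$,*
$$\liminf_p\ \sup_{\mathcal U_p(\pi_1,\epsilon)\cup\,\mathcal U_p(\pi_2,\epsilon)}\mathbb P\big(|\hat\Theta-\Theta(F_A,F_B)|>r\big)>0 .$$
*In the setting of Theorem 2.5(3), the left-hand side is at least $1/2$.*

### 3.3 Row correlations that cannot be detected

Let $\mathrm{MP}_\tau$ be the Marchenko–Pastur law with mean $1$ and variance $\tau$.

**Theorem 3.3.** *Let $c,\tau\in(0,1)$. There is $a_0>0$ with the following property. For every distribution $F$ on $[1-a_0,1+a_0]$ there is $H$ such that $\pi_1=(\delta_1,\mathrm{MP}_\tau)$ and $\pi_2=(F,H)$ have the same LSD. For these pairs, $\mathcal R_p(\epsilon)\to1$ for every $\epsilon$.*

Thus row covariances with $\|A-I\|_{\mathrm F}^2\asymp p$, and with any prescribed spectral shape, can be undetectable when $B$ is unknown.

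If $F$ has mean $1$ and variance $\sigma^2$, then (2.3) shows that $H$ has mean $1$ and variance $\tau-\sigma^2/c$. The variance of $\operatorname{tr}S$ therefore tends to $2c(1+\tau)$ under $\pi_1$, and to $2c(1+\sigma^2)(1+\tau-\sigma^2/c)$ under $\pi_2$. So the two CLTs differ in general, but no test can exploit the difference uniformly over the neighbourhoods.

## 4 Conclusions and discussions

One separable data matrix reveals the product $\theta_F(w)\theta_H(cw)$ and, for thick limits, nothing else about the two spectra can be learned consistently. This product determines discrete spectra when $0<c<1$, but it does not determine general ones.

Several questions remain. The lower bounds are proved for Gaussian entries. They apply to any model that contains the Gaussian one, but a known non-Gaussian entry distribution might carry more information. We have not treated $c=1$ or limits that are not thick. We also do not know whether the univalence condition in Theorem 2.5(3) can be removed.

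## A Outline of the proof

The main task is to prove parts 2 and 3 of Theorem 2.5. Throughout Sections B and C we assume $c>0$.

Section B constructs finite versions of the two models. Their LSS differ by $O_{\mathbb P}(1/p)$, and they have exactly the same number of eigenvalues in each band of the spectrum.

Section C multiplies $Y$ on the right by a matrix Brownian motion run for a short time. This changes $B$ only slightly, and it moves the logarithms of the eigenvalues of $S$ by a Dyson-type diffusion. We drive the two spectra by the same noise and show that their squared Euclidean distance falls to $O_{\mathbb P}(1/p)$. Girsanov's theorem removes a discrepancy of this size at bounded cost. The coupling is that of Bourgade et al. (2016) and Landon et al. (2019). We analyse it by an energy inequality on logarithmic scales, so that no local law is needed.

Section D completes the proof. For part 3, a random finite-rank perturbation of $A$ hides the remaining discrepancy. Section E proves the other results.

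## B Finite versions of the two models

### B.1 Real solutions and the proof of Lemma 2.3

Put $\eta=\Im\zeta$, $I_\alpha=-\Im\alpha/\eta$, $I_\beta=-\Im\beta/\eta$, and
$$\gamma_F=c\int\frac{a^2\,dF}{|\zeta-a\beta|^2},\qquad\gamma_H=\int\frac{b^2\,dH}{|\zeta-b\alpha|^2}.$$
The imaginary parts of (2.1) read
$$I_\alpha=c\int\frac{a\,dF}{|\zeta-a\beta|^2}+\gamma_FI_\beta,\qquad I_\beta=\int\frac{b\,dH}{|\zeta-b\alpha|^2}+\gamma_HI_\alpha.\tag{B.1}$$
A real solution of (2.1) at $\zeta=\xi>0$ is called *stable* if the denominators do not vanish on the supports and $\gamma_F\gamma_H<1$. The following description of the support is essentially in Couillet & Hachem (2014). We prove it together with Lemma 2.3, which is trivial for $c=0$.

**Lemma B.1.** *A stable real solution exists at $\xi>0$ if and only if $\xi^2\notin\operatorname{supp}\mu_\pi$.*

*Proof of Lemmas B.1 and 2.3.* At a stable real solution, the Jacobian of (2.1) is $1-\gamma_F\gamma_H>0$. Hence the solution extends analytically near $\xi$ and is real on the real axis. The pair $(-\alpha',-\beta')$ solves the linear system (B.1), so both entries are positive. The extension therefore takes values in $(\mathbb C^-)^2$ for nearby $\zeta\in\mathbb C^+$, and it is the solution in Lemma 2.2. Thus $G$ is real analytic at $\xi$, and $\xi^2\notin\operatorname{supp}\mu_\pi$.

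Now suppose that $\int(x-\xi^2)^{-2}d\mu_\pi<\infty$, and let $\zeta=\xi+i\eta$ with $\eta\downarrow0$. Then
$$-\frac{\Im G}{\eta}=\int\frac{1+aI_\beta}{|\zeta-a\beta|^2}\,dF$$
is bounded. Hence $\int|\zeta-a\beta|^{-2}dF$, $I_\alpha$ and $|\alpha|$ are bounded. The identity $\int(\zeta-b\alpha)^{-1}dH=cG+(1-c)/\zeta$ gives the corresponding bounds for $H$, $I_\beta$ and $|\beta|$.

Along a subsequence, $(\alpha,\beta)$ therefore has a real limit. If the limiting denominators do not vanish on the supports, this limit solves (2.1), and it is stable by (B.1).

If $F$ and $H$ are thick, Fatou's lemma shows that the denominators do not vanish. Then $\xi^2\notin\operatorname{supp}\mu_\pi$, which proves Lemma 2.3.

If instead $\xi^2\notin\operatorname{supp}\mu_\pi$ is given, the above bounds are uniform near $\xi$. By reflection, $\alpha$ and $\beta$ are analytic there, and they are nonincreasing on the real axis. Suppose $\xi=a_*\beta(\xi)$ with $a_*\in\operatorname{supp}F$. Then $\zeta-a\beta(\zeta)$ has a real zero near $\xi$ for every $a$ near $a_*$. Integrating over real $\zeta$ near $\xi$ gives $\iint|\zeta-a\beta(\zeta)|^{-2}d\zeta\,dF(a)=\infty$, which contradicts the uniform bound. The same argument applies to $H$. ∎

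### B.2 Exact separation

We use two results of Bandeira et al. (2023). Let $L$ be a symmetric matrix of size $N\asymp p$ with diagonal mean. Assume that its entries on and above the diagonal are independent Gaussian variables with variances $O(1/p)$. For $z\in\mathbb C^+$, the system
$$m_i^{-1}=z+\mathbb EL_{ii}-\sum_j\operatorname{Var}(L_{ij})\,m_j$$
has a unique solution in $(\mathbb C^-)^N$ (Helton et al. 2007). The spectral law $\sigma_L$ of the associated free model is given by $\int(z+u)^{-1}d\sigma_L(u)=N^{-1}\sum_im_i$. Theorem 2.1 and Corollary 2.9 of Bandeira et al. (2023) give the following.

* **(F1)** With probability tending to one, the spectrum of $L$ lies within $o(1)$ of $\operatorname{supp}\sigma_L$.
* **(F2)** $|\mathbb E\langle f,F_L\rangle-\langle f,\sigma_L\rangle|\le Cp^{-1}\|f\|_{W^{6,1}}$.

**Lemma B.2.** *Let $A,B$ be diagonal, with entries $a_i\in\operatorname{supp}F$ and $b_j\in\operatorname{supp}H$, and let $(F_A,F_B)\to\pi$. Let $(\alpha,\beta)$ be a stable real solution at $\xi$. With probability tending to one, $S$ has no eigenvalue in some fixed neighbourhood of $\xi^2$, and*
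$$\#\{i:\lambda_i(S)>\xi^2\}=\#\{i:a_i\beta>\xi\}+\#\{j:b_j\alpha>\xi\}.\tag{B.2}$$

For $B=I$ this is the exact separation of Bai & Silverstein (1999). The interpolation below is adapted from Alt et al. (2020).

*Proof.* For $0\le s\le1$, let
$$L_s=\begin{pmatrix}\xi-(1-s)\beta A&-\sqrt{s/n}\,Y\\-\sqrt{s/n}\,Y^\top&\xi-(1-s)\alpha B\end{pmatrix}.$$
The system for $\sigma_{L_s}$ reduces to
$$\tilde\alpha=\frac pn\int\frac{a\,dF_A}{z+\xi-a[(1-s)\beta+s\tilde\beta]},\qquad\tilde\beta=\int\frac{b\,dF_B}{z+\xi-b[(1-s)\alpha+s\tilde\alpha]}.$$
The right-hand sides converge uniformly in $s$ and in a complex neighbourhood of $(z,\tilde\alpha,\tilde\beta)=(0,\alpha,\beta)$. This point solves the limiting system, with Jacobian $1-s^2\gamma_F\gamma_H\ge1-\gamma_F\gamma_H$.

The first paragraph of the previous proof now applies uniformly in $s$ and in large $p$. It shows that $\operatorname{supp}\sigma_{L_s}$ avoids a fixed neighbourhood of $0$.

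Apply (F1) on a fine finite grid of values of $s$, and use $\|L_s-L_{s'}\|\le C|s-s'|^{1/2}$ on the event $\|X\|\le3\sqrt n$. With probability tending to one, $\sup_s\|L_s^{-1}\|\le C$. Then $L_0$ and $L_1$ have the same number of negative eigenvalues, which is (B.2). ∎

### B.3 Matching the two models

For $x\in\mathbb R^p$, write $\nu[x]=p^{-1}\sum_i\delta_{x_i}$.

**Lemma B.3.** *Let $\mu_{\pi_1}=\mu_{\pi_2}=\mu$, and let $\nu$ be the image of $\mu$ under the logarithm. Let $U\supset\operatorname{supp}\nu$ be open with finitely many components. There are $p'\ge p$ and $n'\ge n$ with $p'/p\to1$ and $n'/n\to1$, and diagonal pairs $(A^{(i)},B^{(i)})$, $i=1,2$, of sizes $p',n'$, with the following properties. Their entries lie in the supports of $\pi_i$, and their ESDs converge to $\pi_i$. Moreover, the vectors $x^{(i)}$ of logarithms of the sample eigenvalues satisfy:*

1. *$\max_j\operatorname{dist}(x^{(i)}_j,\operatorname{supp}\nu)\to0$ in probability;*
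2. *with probability tending to one, the number of points in each component of $U$ equals a deterministic number that does not depend on $i$;*
3. *$p\,\|\nu[x^{(i)}]-\nu\|_{-7}$ is tight.*

*Proof.* Choose one point $\log\xi^2\notin U$ between each two consecutive components of $U$. By Lemma B.1, both models have stable real solutions at these points. The conditions $a\beta>\xi$ and $b\alpha>\xi$ cut each of the four supports into finitely many closed cells of positive mass.

Regard $p'$, $n'$ and the numbers of entries in the cells as unknowns. We require that the cell counts add up to $p'$ or $n'$, and that the right-hand sides of (B.2) agree in the two models at every chosen point. This is a homogeneous linear system with integer coefficients. Dividing (B.2) by $p$ and passing to the limit shows that it has the positive real solution
$$\mathbf v=\big(1,\ c^{-1},\ F_i(\text{cell}),\ c^{-1}H_i(\text{cell})\big).$$

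The integer solutions form a lattice of full rank in the real solution space. So every multiple $T\mathbf v$ lies within a fixed distance $C_1$ of an integer solution. Take $T=\max(p,cn)+C_1$, and fill each cell with quantiles of the conditional distribution on that cell. Then $p'/n'=c+O(1/p)$, and all four ESDs are within $O(1/p)$ of their limits in $W_1$.

Since $c<1$, the sample eigenvalues lie in a fixed compact subset of $(0,\infty)$ with probability tending to one. Claims 1 and 2 now follow from Lemma B.2.

For claim 3, we first note that
$$W_1(\mu_{c,\pi},\mu_{c',\pi'})\le C\big(|c-c'|+W_1(F,F')+W_1(H,H')\big)\tag{B.3}$$
for ratios near $c$ and uniformly bounded supports. To see this, realize both limits with sorted diagonal factors and a common large Gaussian matrix. Then apply Mirsky's inequality, which bounds the $\ell^1$ distance between singular values by the nuclear norm of the difference.

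Let $f$ be supported in a fixed compact interval. Apply (F2) to the symmetric dilation of $Y/\sqrt{n'}$ and the function $f(\log u^2)$. Together with (B.3) and the Gaussian Poincaré inequality, this gives
$$\mathbb E|\langle f,\nu[x^{(i)}]-\nu\rangle|^2\le Cp^{-2}\|f\|_{C^6}^2.$$
Let $\chi$ be a smooth cutoff equal to one on a neighbourhood of $\operatorname{supp}\nu$. Let $(e_l)$ be the Fourier basis of an interval containing $\operatorname{supp}\chi$ in its interior. When all points lie in $\{\chi=1\}$, the Cauchy–Schwarz inequality gives
$$\|\nu[x^{(i)}]-\nu\|_{-7}^2\le C\sum_l(1+|l|)^{-14}|\langle\chi e_l,\nu[x^{(i)}]-\nu\rangle|^2.$$
The right-hand side has expectation $O(p^{-2})$. ∎

## C Brownian smoothing

### C.1 The diffusion

Let $N_s$ be an $n\times n$ matrix of independent Brownian motions, and define
$$dM_s=(2p)^{-1/2}M_s\,dN_s-\frac{n-p-1}{4p}M_s\,ds,\qquad M_0=I.$$
For small fixed $t$,
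$$\mathbb P(\|M_t-I\|\le C\sqrt t)\to1.\tag{C.1}$$
Indeed, until $\|M_s\|$ reaches $2$, the martingale part of $u^\top M_sv$ has quadratic variation at most $2t/p$ for unit vectors $u,v$. The exponential martingale inequality and a union bound over a $1/4$-net give (C.1).

The matrix $S_s=n^{-1}YM_sM_s^\top Y^\top$ satisfies
$$dS_s=(2p)^{-1/2}S_s^{1/2}(d\tilde N_s+d\tilde N_s^\top)S_s^{1/2}+\frac{p+1}{2p}S_s\,ds$$
for a $p\times p$ Brownian matrix $\tilde N$. Its eigenvalues never collide if they start distinct (Norris et al. 1986). By Itô's formula, their ordered logarithms solve
$$dx_i=\sqrt{2/p}\,d\omega_i+\frac1p\sum_{j\ne i}k(x_i-x_j)\,ds,\qquad k(z)=\tfrac12\coth\tfrac z2,\tag{C.2}$$
with independent Brownian motions $\omega_i$. Let $P_t$ be the transition kernel of (C.2). For a measure $\sigma$, put $g_\sigma(z)=\int k(z-u)\,d\sigma(u)$, and write $g[x]=g_{\nu[x]}$.

**Proposition C.1.** *Let $\nu$ be thick with compact support, and let $0<t_0<1$. There are $t\in(0,t_0)$, a bounded open set $U\supset\operatorname{supp}\nu$ with finitely many components, each meeting $\operatorname{supp}\nu$, a compact set $\mathcal K\subset\{|\Im z|<\pi\}\setminus\bar U$, and a constant $C_0$ with the following property.*

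*Call $x$ $R$-regular if its points are distinct, lie in $U$, and satisfy $\|\nu[x]-\nu\|_{-7}\le R/p$. Fix any $R$. Let $x,y$ be deterministic sequences of $R$-regular configurations with the same number of points in each component of $U$. Then $P_t(x,\cdot)$ and $P_t(y,\cdot)$ are mutually contiguous, and*
$$\limsup_p d_{TV}\big(P_t(x,\cdot),P_t(y,\cdot)\big)\le C_0\varrho,\qquad\varrho:=\limsup_p\ p\sup_{\mathcal K}|g[x]-g[y]|.$$

Note that $\varrho\le CR$. In the rest of this section, $C$ and $\kappa$ do not depend on $R$, while the terms $O(\cdot)$ and $o(\cdot)$ may.

Run $x(s)$ and $y(s)$ with the same Brownian motions. Put $d_i=x_i-y_i$ and $Q=p^{-1}\sum_id_i^2$. Since $k$ is odd and decreasing on each half-line,
$$\dot Q=-\frac1{p^2}\sum_{i\ne j}a_{ij}(d_i-d_j)^2,\qquad a_{ij}=\int_0^1\big|k'\big(\lambda(x_i-x_j)+(1-\lambda)(y_i-y_j)\big)\big|\,d\lambda.\tag{C.3}$$
Mollifying Lipschitz test functions at scale $p^{-1/7}$ gives
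$$Q(s)\le Q(0)\le CW_1(\nu[x],\nu[y])=O(p^{-1/7}).\tag{C.4}$$

For smooth $f$, let $K_f(u,v)=(f'(u)-f'(v))k(u-v)$, which equals $f''(u)$ on the diagonal. Itô's formula gives
$$d\langle f,\nu[x]\rangle=\Big(\frac12\iint K_f\,d\nu[x]\,d\nu[x]+\frac{\langle f'',\nu[x]\rangle}{2p}\Big)ds+\sqrt{\frac2{p^3}}\sum_if'(x_i)\,d\omega_i.\tag{C.5}$$

### C.2 The limiting flow

The following description goes back to Biane (1997) and Zhong (2015). Let $g=g_\nu$ and $T_s(w)=w+sg(w)$. For $w=u+iv$ with $0<v<\pi$,
$$-\frac{\Im k(w)}{\sin v}=|k'(w)|=\frac1{2(\cosh u-\cos v)}.\tag{C.6}$$
Hence $\Im T_s(w)=v(1-s\Phi(u,v))$, where $\Phi=-\Im g/v$ is strictly decreasing in $v$ and vanishes at $v=\pi$.

By thickness, the function
$$\Phi(u,0)=\int\frac{d\nu(u')}{4\sinh^2((u-u')/2)}$$
is infinite on $\operatorname{supp}\nu$. By Fatou's lemma it is continuous with values in $(0,\infty]$. It is strictly convex on each gap of the support and tends to zero at infinity.

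Therefore $U_s=\{u:\Phi(u,0)>1/s\}$ is a bounded open neighbourhood of $\operatorname{supp}\nu$. Each of its components meets $\operatorname{supp}\nu$, so there are finitely many. Define $v_s(u)$ by $\Phi(u,v_s(u))=1/s$ on $U_s$, and set $v_s=0$ elsewhere. Let $\Omega_s=\{u+iv:v_s(u)<v<\pi\}$. These domains decrease with $s$.

The map $T_s$ is proper from $\Omega_s$ to the strip $\{0<\Im z<\pi\}$, and $T_s(w)-w\to\pm s/2$ as $u\to\pm\infty$. It thus has degree one and extends to a homeomorphism of the closures. Put $\Psi_s(u)=T_s(u+iv_s(u))$ and $g_s=g\circ T_s^{-1}$.

On the lower boundary, $-\Im g_s(\Psi_s(u))=v_s(u)/s$. The function $g_s$ is real on the upper boundary and has limits $\pm1/2$ at $\pm\infty$. Reflection and Liouville's theorem on $\mathbb C/2\pi i\mathbb Z$ now show that $g_s=g_{\nu_s}$, where $\nu_s$ is the probability measure with density $v_s(u)/(\pi s)$ at $\Psi_s(u)$. Its support is $\Psi_s(\bar U_s)$. We set $\nu_0=\nu$.

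Only finitely many gaps of $\nu$ meet the complement of $U_{t_0/4}$. We may therefore choose $t_0/4<t_1<t_2<t_0/2$ so that no $1/s$ with $s\in[t_1,t_2]$ is the minimum of $\Phi(\cdot,0)$ over a gap.

For such $s$, let $e$ be an endpoint of $U_s$. Near $(e,0)$, both $\Phi$ and $\Re g$ are analytic in $(u,v^2)$, with $\partial_u\Phi\ne0$ and $\partial_{v^2}\Phi=g'''(e)/6<0$. Hence $v_s(u)^2\asymp|u-e|$ and $|\Psi_s(u)-\Psi_s(e)|\le C|u-e|$ for nearby $u\in U_s$. So the density of $\nu_s$ is at least a constant times the square root of the distance to the nearest edge.

By compactness there is $\ell_0>0$ such that, for $s\in[t_1,t_2]$, all gaps of $\nu_s$ are longer than $10\ell_0$ and
$$\nu_s([u-\ell,u+\ell])\ge\kappa\ell^{3/2}\qquad(u\in\operatorname{supp}\nu_s,\ \ell\le\ell_0).\tag{C.7}$$
Decrease $t_2$ so that $(t_2-t_1)^4\le\ell_0$. Fix $L$ such that $\operatorname{supp}\nu_s\subset[-L+2,L-2]$ for all $s\le t_2$. In Proposition C.1 we take
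$$t=2t_2,\qquad U=U_{t_1/2},\qquad\mathcal K=\bar\Omega_{t_1}\cap\Big\{\Im w\le2,\ |\Re w|\le L+\sup_{\Omega_{t_1}}|g|\Big\}.$$

### C.3 Linear statistics along the flow

Define
$$D_s=\|\nu[x(s)]-\nu_s\|_{-14}+\|\nu[y(s)]-\nu_s\|_{-14}.$$
Let $\tilde D_s$ be the supremum of $|\langle f,\nu[x(s)]-\nu[y(s)]\rangle|$ over all $f$ supported in $[-L,L]$ with $\|f\|_{C^{35}}\le1$.

**Lemma C.2.** *Uniformly in $s\le t_2$, $\mathbb ED_s^4=O(p^{-4})$. Uniformly in $s\in[t_1,t_2]$, $p^2\,\mathbb E\tilde D_s^2\le C\varrho^2+o(1)$.*

*Proof.* We use characteristics, as in Huang & Landon (2019). Fix $z$ with $|\Re z|\le L$ and $\eta=\Im z\in(0,1]$. Put $w=T_s^{-1}(z)$, $z_r=T_r(w)$ and $\eta_r=\Im z_r$ for $r\le s$. By (C.6), $\eta_r$ decreases from a value at most $2$ to $\eta$, so $\sin\eta_r\ge\eta_r/3$.

Apply (C.5) to $f(u)=k(z_r-u)$, and use the identity
$$(k(z-u)-k(z-v))\,k(u-v)=k(z-u)k(z-v)-\tfrac14 .$$
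For $\Delta^x_r=g[x(r)](z_r)-g(w)$, this gives
$$d\Delta^x_r=-\Delta^x_r\,g[x(r)]'(z_r)\,dr+\frac1{2p}g[x(r)]''(z_r)\,dr+d\mathcal M^x_r,\tag{C.8}$$
where the martingale $\mathcal M^x$ has quadratic variation at most $Cp^{-2}\eta^{-4}$.

By (C.6), $|g[x(r)]'(z_r)|\le3(|\dot\eta_r|+|\Delta^x_r|)/\eta_r$. Let $r_*$ be the minimum of $s$ and the first time at which $|\Delta^x_r|\ge\eta$. Gronwall's inequality yields
$$\sup_{r\le r_*}|\Delta^x_r|\le C\eta^{-3}\Big(|\Delta^x_0|+p^{-1}\eta^{-3}+\sup_{r\le s}|\mathcal M^x_r|\Big).$$
Since $|\Delta_0^x|\le CR\eta^{-8}/p$, the left-hand side has $L^4$ norm $O(\eta^{-11}/p)$.

We always have $|\Delta^x_s|\le C/\eta$. Thus $|\Delta_s^x|\le C\eta^{-2}\sup_{r\le r_*}|\Delta^x_r|$, whether or not $r_*<s$. It follows that $\|\Delta^x_s\|_{L^4}=O(\eta^{-13}/p)$.

The only pole of $k$ in $|\Im z|\le1$ is a simple one at $0$ with residue one. So, for $f$ supported in $[-L,L]$, the Helffer–Sjöstrand formula gives
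$$|\langle f,\sigma\rangle|\le C\|f\|_{C^m}\int_{-L}^L\int_0^1\eta^{m-1}|g_\sigma(u+i\eta)|\,d\eta\,du.\tag{C.9}$$
Take $m=14$ and $\sigma=\nu[x(s)]-\nu_s$. To remove the support restriction, let $0\le\chi\le1$ be a fixed cutoff in $[-L,L]$ that equals one on $[-L+1,L-1]$. Then
$$|\langle(1-\chi)f,\sigma\rangle|\le\|f\|_\infty|\langle\chi,\sigma\rangle|.$$
The same holds for $y$, and the first claim follows.

For the second claim, $w\in\mathcal K$. Subtract the equations (C.8) for $x$ and $y$, and replace both $g[x(r)]'$ and $g[y(r)]'$ by $g_r'$. The drift errors are at most $C\eta^{-31}(D_r^2+D_r/p)$. The quadratic variation of $\mathcal M^x-\mathcal M^y$ is at most $Cp^{-2}\eta^{-6}Q(0)$. Since $|g_r'(z_r)|\le3|\dot\eta_r|/\eta_r$, Gronwall's inequality, the first claim and (C.4) give
$$p\,\|\Delta^x_s-\Delta^y_s\|_{L^2}\le\eta^{-34}(C\varrho+o(1)).$$
Now apply (C.9) with $m=35$. ∎

### C.4 Confinement

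**Lemma C.3.** *Uniformly in $s\in[t_1,t_2]$ and $(\log p)^{-8}\le\ell\le\ell_0$, the event*
$$E(s,\ell)=\Big\{D_s\le p^{-1/2},\ \ \max_i\operatorname{dist}(x_i(s),\operatorname{supp}\nu_s)\le\ell,\ \ \max_i|d_i(s)|\le4\ell\Big\}$$
*has probability $1-O(p^{-1/3})$.*

*Proof.* Each gap of $\nu_s$ has the form $T_s(J)$, where $J$ is a component of $\mathbb R\setminus\bar U_s$. At time zero, $J$ contains no particles. The same number $N_J$ of particles lies to its right in both configurations.

Let $f$ increase smoothly from $0$ to $1$ inside $T_s(J)$, at distance between $\ell/2$ and $\ell$ from one finite end, with $\|f\|_{C^m}\le C_m\ell^{-m}$. For $r\le s$, define $f_r(T_r(w))=f(T_s(w))$ for $w\in J$, and extend $f_r$ by $0$ on the left and by $1$ on the right. Then $\partial_rf_r=-g_rf_r'$, and $f_r'$ vanishes near $\operatorname{supp}\nu_r$.

If $T_s(w)\in\operatorname{supp}f'$, then
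$$T_r'(w)\ge T_s'(w)=\big(1-sg_s'(T_s(w))\big)^{-1}\ge\kappa\ell^2.$$
All derivatives of $g$ are bounded on $\mathbb R\setminus U_{t_1}$. Hence $\|f_r\|_{C^{30}}\le C\ell^{-C}$.

Put $\sigma_r=\nu[x(r)]-\nu_r$ and $Z_r=\sum_if_r(x_i(r))$. We have $\iint K_{f_r}d\nu_r\,d\nu_r=0$ and $\int K_{f_r}(u,v)\,d\nu_r(v)=f_r'(u)g_r(u)$. So the linear term in (C.5) cancels $\partial_rf_r$, and
$$dZ_r=\Big(\frac p2\iint K_{f_r}\,d\sigma_r\,d\sigma_r+\frac12\langle f_r'',\sigma_r\rangle\Big)dr+d\mathcal M_r,\qquad d\langle\mathcal M\rangle_r=2\langle(f_r')^2,\sigma_r\rangle\,dr.$$
The double integral is at most $C\ell^{-C}D_r^2$ in absolute value. Lemma C.2 therefore gives $\mathbb E|Z_s-N_J|=O(\ell^{-C}p^{-1/2})$.

Apply this at each finite end of each gap. With probability $1-O(p^{-1/3})$, all the errors $|Z_s-N_J|$ are smaller than one. Since counts are integers, exactly $N_J$ particles then lie to the right of any point of $T_s(J)$ that is farther than $\ell$ from $\operatorname{supp}\nu_s$. The same holds for $y$. Thus $x_i(s)$ and $y_i(s)$ lie within $\ell$ of the same component of $\operatorname{supp}\nu_s$.

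By Lemma C.2 we may also assume $D_s\le p^{-1/2}$. Suppose that $y_i-x_i>4\ell$. Then the midpoint of $x_i$ and $y_i$ lies in $\operatorname{supp}\nu_s$. Testing against smoothed step functions gives
$$\nu_s((-\infty,y_i-\ell])-C\ell^{-14}D_s\le\frac ip\le\nu_s((-\infty,x_i+\ell])+C\ell^{-14}D_s.$$
For large $p$ this contradicts (C.7). The case $x_i-y_i>4\ell$ is symmetric. ∎

### C.5 Proof of Proposition C.1

**The energy inequality.** Work on $E(s,\ell)$. We may assume $\ell_0\le1/5$, so that all particles lie in $[-L+1,L-1]$.

Let $\{u_l\}$ be a maximal $\ell$-separated subset of $\operatorname{supp}\nu_s$. Put $\phi_l(u)=\phi((u-u_l)/\ell)$, where $0\le\phi\le1$ is smooth, equals one on $[-2,2]$, and is supported in $[-3,3]$. There are $O(1/\ell)$ such functions, and they have bounded overlap. Each $x_i$ satisfies $\phi_l(x_i)=1$ for some $l$. By (C.7),
$$m_l:=p^{-1}\sum_i\phi_l(x_i)\ge\kappa\ell^{3/2}.$$

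We use the identity
$$\frac{m_l}p\sum_i\phi_l(x_i)d_i^2=\frac1{2p^2}\sum_{i,j}\phi_l(x_i)\phi_l(x_j)(d_i-d_j)^2+\Big(\frac1p\sum_i\phi_l(x_i)d_i\Big)^2.$$
The pairs that contribute to the double sum have $|x_i-x_j|\le6\ell$ and $|y_i-y_j|\le14\ell$, so $a_{ij}\ge\kappa\ell^{-2}$. Taylor's formula, applied to a primitive of $\phi_l$ multiplied by the cutoff $\chi$, gives
$$\Big|\frac1p\sum_i\phi_l(x_i)d_i\Big|\le C\ell^{-35}\tilde D_s+C\ell^{-1}Q.$$
Summing over $l$ and using (C.3), we obtain
$$\kappa\ell^{3/2}Q\le-C\ell^2\dot Q+C\ell^{-C}(\tilde D_s^2+Q^2).$$
By (C.4) and $\ell\ge(\log p)^{-8}$, the term with $Q^2$ can be absorbed on the left. Since $\dot Q\le0$ always holds,
$$\dot Q\le-\kappa\ell^{-1/2}\,1_{E(s,\ell)}\,Q+C\ell^{-C}\tilde D_s^2.\tag{C.10}$$

**Integration.** Choose $\ell=\ell(s)=(s-t_1)^4$ on the interval $[t_1+(\log p)^{-2},t_2]$. By Lemma C.3 and Markov's inequality, the event
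$$\mathcal G=\Big\{\int\ell(s)^{-1/2}\,1_{E(s,\ell(s))^c}\,ds\le1\Big\}$$
has probability tending to one, the integral being over that interval. On $\mathcal G$, integrating (C.10) gives
$$Q(t_2)\le Ce^{-\kappa(\log p)^2}+C\int_{t_1}^{t_2}e^{-\kappa/(s-t_1)}(s-t_1)^{-C}\tilde D_s^2\,ds.$$
The weight in the integral is bounded. Lemma C.2 therefore gives
$$p^2\,\mathbb E[Q(t_2)1_{\mathcal G}]\le C\varrho^2+o(1).\tag{C.11}$$

**Change of measure.** We use the coupling of Arnaudon et al. (2006). Start two solutions of (C.2) at $x'$ and $y'$ with the same noise. Until they meet, give the second an extra drift of length $|x'-y'|/t_2$ pointing towards the first. By (C.3), they meet by time $t_2$.

Girsanov's theorem removes this bounded drift. The resulting density has second moment at most $\exp(p|x'-y'|^2/(2t_2))$. Hence
$$1+\chi^2\big(P_{t_2}(y',\cdot)\,\|\,P_{t_2}(x',\cdot)\big)\le\exp\Big(\frac{p|x'-y'|^2}{2t_2}\Big),\tag{C.12}$$
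and the same holds with $x'$ and $y'$ exchanged.

Take $x'=x(t_2)$ and $y'=y(t_2)$. Then $p|x'-y'|^2=p^2Q(t_2)$ is tight by (C.11). If $P_t(x,E_p)\to0$, then $P_{t_2}(x',E_p)\to0$ in probability. By (C.12) and the Cauchy–Schwarz inequality, $P_{t_2}(y',E_p)\to0$ in probability, so $P_t(y,E_p)\to0$. This proves mutual contiguity.

Finally, (C.12) bounds the total variation distance by $\mathbb P(\mathcal G^c)+C\,\mathbb E[p\,Q(t_2)^{1/2}1_{\mathcal G}]$. By (C.11), this is at most $C_0\varrho+o(1)$. ∎

## D Proof of Theorem 2.5

### D.1 Part 1

Choose the hypothesis whose LSD is closer to $F_S$ in Lévy distance. Any sequence in $\mathcal U_p(\pi_i,\epsilon)$ has a subsequence whose ESDs converge to a pair within $\epsilon$ of $\pi_i$. By Lemma 2.2 and (B.3), the corresponding limit of $F_S$ is within $C\epsilon$ of $\mu_{\pi_i}$ in $W_1$. For $c=0$ this is immediate. So both errors tend to zero uniformly when $\epsilon$ is small.

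### D.2 Part 2

The logarithmic image $\nu$ of $\mu$ is thick. Take $t_0$ small in terms of $\epsilon$, and apply Proposition C.1 and then Lemma B.3. Let $Y^{(i)}$ be the resulting $p'\times n'$ data matrices. Let $O$ and $O'$ be independent Haar orthogonal matrices, and let $Y$ be the upper left $p\times n$ corner of
$$O\,Y^{(i)}M_t\,O'.\tag{D.1}$$

Given $(O,M_t,O')$, the matrix $Y$ follows model (1.1). Its factors are corners of $OA^{(i)}O^\top$ and $O'^\top M_t^\top B^{(i)}M_tO'$. By (C.1) and interlacing, they belong to $\mathcal U_p(\pi_i,\epsilon)$ with probability tending to one. We take their conditional law on this event as the prior. The conditioning changes the law of $Y$ by $o(1)$ in total variation.

The law of (D.1) is the image of $\mathbb EP_t(x^{(i)},\cdot)$ under a Markov kernel that does not depend on $i$. So it suffices to show that these two mixtures are mutually contiguous. The sample eigenvalues are almost surely distinct.

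Suppose that $\mathbb EP_t(x^{(1)},E_p)\to0$, while $\mathbb EP_t(x^{(2)},E_p)\ge2\delta>0$ along a subsequence. By Lemma B.3, for large $R$ we can select deterministic $R$-regular configurations $x,y$ with equal counts such that $P_t(x,E_p)\to0$ and $P_t(y,E_p)\ge\delta$ along that subsequence. This contradicts Proposition C.1. The reverse direction is the same.

### D.3 Part 3 for $c>0$

Now $U$ is an interval. Write $\psi=\psi_\mu$ and $\mathcal D=\hat{\mathbb C}\setminus\operatorname{supp}\mu$, and write $p$ for $p'$. Choose a compact set $\mathcal K'\subset\mathcal D$ whose interior contains $\exp(\mathcal K)$ and $(\mathbb R\cup\{\infty\})\setminus\exp(U)$. Choose $\vartheta_0$ small in terms of $\epsilon$, with $\vartheta_0|\psi|\le1/2$ on $\mathcal K'$.

In (D.1), replace $Y^{(i)}$ by
$$(I+V\operatorname{diag}(\vartheta)V^\top)^{1/2}\,Y^{(i)}.$$
Here $V$ is a Haar $p\times m$ matrix with orthonormal columns, and $\vartheta_1,\dots,\vartheta_m$ are independent and uniform on $[0,\vartheta_0]$. The row covariance stays in the required neighbourhood.

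This operation multiplies $\det(z-S)$ by
$$\det\big(I_m-\operatorname{diag}(\vartheta)V^\top(z-S)^{-1}SV\big)=e^{\Gamma_\vartheta(z)}+o_{\mathbb P}(1),\qquad\Gamma_\vartheta=\sum_{j=1}^m\log(1-\vartheta_j\psi),\tag{D.2}$$
uniformly on $\mathcal K'$ for fixed $m$. The limit has no zeros there. So, with probability tending to one, the new points still lie in $U$. They are almost surely distinct, and by interlacing they are regular with a larger constant $R$.

Fix $\delta>0$. Choose $R$ so that the unperturbed configurations are $R$-regular with probability at least $1-\delta$. Consider deterministic $R$-regular sequences $x,y$ whose points approach $\operatorname{supp}\nu$. The functions
$$\Xi_p(z)=\sum_i\log\frac{z-e^{x_i}}{z-e^{y_i}}$$
are eventually bounded by $C_KR$ on each compact set $K\subset\mathcal D$. Their subsequential limits therefore lie in a compact family $\mathcal F_R$ of analytic functions on $\mathcal D$. These functions are real on the real axis and vanish at infinity.

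**Claim.** *For large $m$ and every $\Xi\in\mathcal F_R$, there is a coupling $(\vartheta,\vartheta')$ of two copies of $\vartheta$ such that $\sup_{\mathcal K'}|\Xi+\Gamma_\vartheta-\Gamma_{\vartheta'}|\le\delta$ with probability at least $1-\delta$.*

By compactness, it suffices to prove this for one $\Xi$ and all large $m$. Consider the real linear space of functions
$$\mathbb E\Big[h(\vartheta_1)\frac{\psi}{1-\vartheta_1\psi}\Big],\qquad h\in C_c^\infty(0,\vartheta_0).$$
Its closure in $C(\mathcal K')$ contains $\psi/(1-a\psi)$ for every $a\in[0,\vartheta_0]$. Differentiating at $a=0$ shows that the closure contains all the powers $\psi^j$, $j\ge1$.

Since $\psi$ is one-to-one, $\psi(\mathcal D)$ is a simply connected plane domain. By Runge's theorem, $\Xi$ is a uniform limit on $\mathcal K'$ of real polynomials in $\psi$ without constant term. So we can choose $h$ such that the displayed function is within $\delta/2$ of $-\Xi$.

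Put $\vartheta_j''=\vartheta_j+h(\vartheta_j)/m$. By Taylor's formula and the law of large numbers, $\Gamma_\vartheta-\Gamma_{\vartheta''}$ converges in probability to the displayed function. The density of $\vartheta_j''$ with respect to the uniform law is $1+O(1/m)$. Tensorizing the Hellinger distance gives $d_{TV}(\vartheta'',\vartheta)=O(m^{-1/2})$. Thus there is a copy $\vartheta'$ of $\vartheta$ that equals $\vartheta''$ with probability $1-O(m^{-1/2})$. The claim follows.

To finish, note that $p(g[x]-g[y])(w)=z\Xi_p'(z)$ with $z=e^w$. Along a subsequence on which $\Xi_p\to\Xi$, perturb $x$ with $\vartheta$ and $y$ with $\vartheta'$. By (D.2), the claim and Cauchy's estimate, the perturbed configurations satisfy
$$p\sup_{\mathcal K}|g[x]-g[y]|\le C\delta$$
with probability at least $1-\delta-o(1)$.

The constant $C_0$ in Proposition C.1 does not depend on the regularity constant. By convexity of total variation, the two laws of $Y$ satisfy $\limsup_pd_{TV}\le C\delta$, with $C$ independent of $\delta$. Letting $\delta$ tend to zero slowly with $p$ completes the proof.

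### D.4 Part 3 for $c=0$

After rescaling, $\pi_i=(F,H_i)$, where both $H_i$ have mean one. Let $A,B_1,B_2$ be diagonal matrices of quantiles of $F,H_1,H_2$. Put $C_i=V_i^\top B_iV_i$, where $V_1,V_2$ are independent Haar $n\times p$ matrices with orthonormal columns. Since $p/n\to0$, we have $\|C_i-I\|\to0$ in probability.

For the first prior take the factors $(A^{1/2}C_2A^{1/2},B_1)$, and for the second take $(A^{1/2}C_1A^{1/2},B_2)$. Conjugate all factors by independent Haar matrices, and condition as in Section D.2.

Let $\hat C_1,\hat C_2,\hat W$ be the square roots of $C_1,C_2,XX^\top$, each multiplied on both sides by independent Haar matrices. By the polar decomposition of $X$, the singular values of $Y$ under the two unconditioned priors are distributed as those of
$$A^{1/2}\hat C_2\hat W\hat C_1\qquad\text{and}\qquad A^{1/2}\hat C_1\hat W\hat C_2.$$
A bi-orthogonally invariant square matrix has the same law as its transpose. Independent matrices of this kind therefore commute in law, by Gelfand's classical argument. Hence the two laws of $Y$ coincide before the conditioning. ∎

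## E Proof of Theorem 2.4 and the results in Section 3

### E.1 Proof of Theorem 2.4

Let $F$ have $q$ atoms. Then $\psi_F$ is rational of degree $q$ and exchanges the two half-planes. So every point of $\mathbb R\cup\{\infty\}$ has $q$ distinct preimages.

The rational function $z\psi_F(z)/(1+\psi_F(z))$ is finite and nonzero at $0$, at $\infty$ and at the atoms. Its zeros are the finite solutions of $\psi_F=0$. Its poles are the nonzero solutions of $\psi_F=-1$. All of them are simple. Moreover, $\psi_F$ maps $[-\infty,0]$ bijectively onto $[-1,0]$.

Let $\mathcal S$ be the compact Riemann surface of the field generated over $\mathbb C(w)$ by the four algebraic germs $z_i=\psi_{F_i}^{-1}(w)$ and $\psi_{H_i}^{-1}(cw)$, $i=1,2$. The map $w:\mathcal S\to\hat{\mathbb C}$ is unramified over the real axis. By (2.3), the following identity holds on all of $\mathcal S$:
$$\Lambda:=\frac{\theta_{F_1}(w)}{\theta_{F_2}(w)}=\frac{\theta_{H_2}(cw)}{\theta_{H_1}(cw)}.$$

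The first expression can have zeros or poles only over $w\in\{0,-1\}$. The second can have them only over $w\in\{0,-1/c\}$. Since $c\ne1$, there are none over $w=-1$. Hence, at every point over $-1$, the functions $\theta_{F_1}$ and $\theta_{F_2}$ either both have a pole or are both finite. In other words, $z_1=0$ if and only if $z_2=0$.

Lifting the segment $[-1,0]$ to $\mathcal S$ shows that, at every point over $0$, $z_1=\infty$ if and only if $z_2=\infty$. At such a point, $\theta_{F_1}$ and $\theta_{F_2}$ are either both nonzero or both have a simple zero.

Thus $\Lambda$ has no zeros or poles on $\mathcal S$, and it equals a constant $\lambda$. Evaluating the original germs at $w=0$ shows that $\lambda>0$. Dilating a distribution by $\lambda$ multiplies its $\theta$ by $\lambda$, and the theorem follows. ∎

### E.2 Proof of Theorem 3.1

Expanding (2.1) at infinity shows that $m_j(c,\pi)$ is a polynomial in $c$, the atoms and the weights. By Hilbert's basis theorem, there is $J=J(q)$ such that the equalities $m_j(c,\pi)=m_j(c,\pi')$ for $j\le J$ imply them for all $j$. By Theorem 2.4 and the normalization, they then imply $\pi=\pi'$ for $\pi,\pi'\in\Pi_{q,K}$ and $0<c<1$.

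The distance $W_1$ is a continuous semialgebraic function of the atoms and weights. Łojasiewicz's inequality therefore gives
$$W_1(F,F')+W_1(H,H')\le C\max_{j\le J}|m_j(c',\pi)-m_j(c',\pi')|^\gamma$$
for all $\pi,\pi'\in\Pi_{q,K}$ and all $c'$ in a compact neighbourhood of $c$.

By Wick's formula, $p^{-1}\operatorname{tr}S^j-m_j(p/n,(F_A,F_B))$ has $L^2$ norm $O(1/p)$, uniformly over the class. The moments of the minimizer are then within $O_{\mathbb P}(1/p)$ of the true ones, and the theorem follows. ∎

### E.3 Proof of Corollary 3.2

Decreasing $\epsilon$ only decreases the supremum. By continuity, we may assume that on $\mathcal U_p(\pi_i,\epsilon)$,
$$|\Theta(F_A,F_B)-\Theta(\pi_i)|<\tfrac12|\Theta(\pi_1)-\Theta(\pi_2)|-r.$$
Comparing $\hat\Theta$ with the midpoint of $\Theta(\pi_1)$ and $\Theta(\pi_2)$ gives a test. Its total error is at most twice the supremum in the corollary. Now apply Theorem 2.5. ∎

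### E.4 Proof of Theorem 3.3

The construction follows the superconvergence idea of Bercovici & Voiculescu (1995).

As $a_0\to0$, the function $u\mapsto\psi_F(1+1/u)$ tends to the identity on every fixed disc, uniformly in $F$. It fixes $0$ and $-1$. Its inverse $u(w)$ has the same properties. Hence
$$\theta_F(w)=\frac{w\,(1+u(w))}{(1+w)\,u(w)}$$
is analytic on any fixed disc when $a_0$ is small, and it tends to $1$ there.

On the disc $|v|\le2\tau^{-1/2}$, define
$$Z(v)=\frac{(1+v)(1+\tau v)}{v\,\theta_F(v/c)}.$$
The function $|v|^2\,\Im Z(v)/\Im v$ extends smoothly to this disc and tends to $\tau|v|^2-1$ in $C^1$. For small $a_0$, the set where it is negative is a Jordan domain $\mathcal V$ containing $0$ and $-1$. The function $Z$ maps $\partial\mathcal V$ onto an interval $\mathcal I\subset(0,\infty)$ close to $[(1-\sqrt\tau)^2,(1+\sqrt\tau)^2]$.

Since $Z$ has one simple pole in $\mathcal V$, the argument principle shows that it takes each value outside $\mathcal I$ exactly once. The inverse function $\psi$ is analytic off $\mathcal I$, vanishes at infinity, and maps $\mathbb C^+$ into $\mathbb C^-$. Thus $\psi(z)=\int(z-b)^{-1}d\rho(b)$ for a positive measure $\rho$ on $\mathcal I$.

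From $Z(-1)=0$ we get $\int b^{-1}d\rho=1$. So $dH=b^{-1}d\rho$ is a probability distribution with $\psi_H=\psi$, and
$$\theta_F(w)\,\theta_H(cw)=1+\tau cw=\theta_{\delta_1}(w)\,\theta_{\mathrm{MP}_\tau}(cw).$$
By (2.3), the two pairs have the same LSD $\mu$.

It remains to check the conditions of Theorem 2.5(3), for which we use the pair $\pi_1$. The law $\mu$ is thick by Lemma 2.3. Both supports in $\pi_1$ are connected. So, by (B.2), the mass of $\mu$ to the right of any positive point outside its support belongs to $\{0,1,1/c,1+1/c\}$. This mass cannot lie in $(0,1)$, and hence $\operatorname{supp}\mu$ is an interval. Finally, the rational function $(1+w)(1+cw)(1+\tau cw)/w$ is a left inverse of $\psi_\mu$ near infinity, and therefore on all of $\hat{\mathbb C}\setminus\operatorname{supp}\mu$. Thus $\psi_\mu$ is one-to-one. ∎
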